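\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}

\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\Ca}{\mathcal C}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\ii}{\mathrm i}
\newcommand{\serie}[1]{\{#1_n\}_n}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}{Conjecture}

\title{Stable Sets for Trace Norm Perturbations\\ of Hermitian and Normal Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

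\begin{document}
\maketitle

\begin{abstract}
Barbarino conjectured that perturbations $Y_n$ of trace norm $o(n)$ preserve the spectral symbol of a Hermitian matrix-sequence. We determine all the closed sets $K\subseteq\CC$ such that this property holds for every sequence of normal matrices with eigenvalues in $K$. The real line is one of them, while the graph of $\ve|x|$ is not, for any $\ve>0$. For every nonempty closed $K$ we also compute, up to an absolute constant, the least asymptotic size of $\|Y_n\|_1/n$ that takes some such sequence with a given symbol to a sequence with another given symbol.
\end{abstract}

\section{Introduction}

By a \textit{Matrix-Sequence} we mean a family $\serie A$ with $A_n\in\CC^{n\times n}$. A measurable function $f:[0,1]\to\CC$ is a \textit{Spectral Symbol} of the sequence, written $\serie A\sim_\lambda f$, when the eigenvalues $\lambda_i(A_n)$ satisfy
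\[
\lim_{n\to\infty}\frac1n\sum_{i=1}^nF(\lambda_i(A_n))=\int_0^1F(f(x))\,dx\qquad\forall F\in C_c(\CC).
\]
Other intervals may serve as domain, after rescaling. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the spectral, trace and Frobenius norms.

Non-normal perturbations can destroy a symbol even when they are very small, but Hermitian sequences are rather robust. Golinskii and Serra-Capizzano \cite{GS} showed that their symbols survive perturbations of trace norm $o(n)$, provided that all the matrices are uniformly bounded. Barbarino and Serra-Capizzano then weakened the assumptions.

\begin{theorem}\cite{BS}
Let $\serie X\sim_\lambda f$ be a Hermitian sequence. If $\|Y_n\|_2=o(\sqrt n)$, then $\{X_n+Y_n\}_n\sim_\lambda f$. This covers each of the following cases.
\begin{itemize}
\item $\|Y_n\|_1=o(\sqrt n)$.
\item $\|Y_n\|_1=o(n)$ and $\sup_n\|Y_n\|<\infty$.
\end{itemize}
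\end{theorem}

In \cite{B}, Barbarino gave several equivalent forms of the statement in which no bound on the spectral norms is left.

\begin{conjecture}\cite{B}\label{conj}
For every Hermitian sequence $\serie X\sim_\lambda f$, the condition $\|Y_n\|_1=o(n)$ implies $\{X_n+Y_n\}_n\sim_\lambda f$.
\end{conjecture}

He also asked about the reverse passage, from $X_n+Y_n$ to its Hermitian part \cite[Conjecture 2]{B}. For normal $X_n$ he proved that $\|Y_n\|_1=o(1)$, or even $\|Y_n\|_2=o(1)$, is enough \cite[Lemma 5.1]{B}, and he observed that a perturbation of trace norm $1$ makes the cyclic shift nilpotent. Perturbed normal sequences are studied further in \cite{BG}.

Here we find exactly what separates the real line from the unit circle in this problem. Let $K\subseteq\CC$ be closed and nonempty, and put $d_K(z)=\dist(z,K)$. A \textit{$K$-sequence} is a sequence of normal matrices with all their eigenvalues in $K$. We call $K$ \textit{stable} if, for every $K$-sequence $\serie X$,
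\[
\serie X\sim_\lambda f,\quad \|Y_n\|_1=o(n)\implies\{X_n+Y_n\}_n\sim_\lambda f.
\]
Thus Conjecture \ref{conj} says that $\RR$ is stable. Our main result describes all the stable sets.

\begin{theorem}\label{main}
A nonempty closed set $K\subseteq\CC$ is stable if and only if both the following conditions hold.
\begin{itemize}
\item[(i)] $K$ has empty interior.
\item[(ii)] For every connected component $\Omega$ of $\CC\setminus K$, there is a subharmonic function $\vp\le d_K$ on $\CC$ that is positive at some point of $\Omega$.
\end{itemize}
In this case, for every $K$-sequence $\serie X$ and every $\serie Y$ with $\|Y_n\|_1=o(n)$,
\[
\serie X\sim_\lambda f\iff\{X_n+Y_n\}_n\sim_\lambda f.
\]
\end{theorem}

The choice $K=\RR$, $\vp(z)=|\Im z|$ gives both conjectures of \cite{B}. A compact set turns out to be stable exactly when it has empty interior and connected complement, a condition familiar from the use of Mergelyan's theorem on uniformly bounded sequences \cite{GS,Ti}. For unbounded sets the answer is no longer topological. If $b\ge0$ is continuous and nondecreasing on $[0,\infty)$, we will see that
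\[
\{x+\ii b(|x|):x\in\RR\}\text{ is stable}\iff\int_1^\infty\frac{b(x)}{x^2}\,dx<\infty .
\]
So the conjecture remains true on the graph of $|x|^\alpha$ for $0<\alpha<1$, and it fails on the graph of $\ve|x|$ for every $\ve>0$.

Our second result concerns all closed sets, stable or not, and includes perturbations with trace norm of order $n$. Let $\mathscr S_K$ be the set of $1$-Lipschitz subharmonic functions on $\CC$ that are bounded below on $\CC$ and bounded above on $K$. For measurable $f:[0,1]\to K$ and $h:[0,1]\to\CC$, put
\[
\gamma_K(f,h):=\sup_{\vp\in\mathscr S_K}\int_0^1\bigl(\vp(h(x))-\vp(f(x))\bigr)\,dx\in[0,\infty].
\]

\begin{theorem}\label{cost}
There is an absolute constant $C_0$ such that the following hold for all $K,f,h$ as above.
\begin{enumerate}
\item If $\serie X\sim_\lambda f$ is a $K$-sequence and $\{X_n+Y_n\}_n\sim_\lambda h$, then $\liminf_n\|Y_n\|_1/n\ge\gamma_K(f,h)/C_0$.
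\item There exist a $K$-sequence $\serie X\sim_\lambda f$ and a sequence $\serie Y$ such that $\{X_n+Y_n\}_n\sim_\lambda h$ and $\limsup_n\|Y_n\|_1/n\le\gamma_K(f,h)$.
\end{enumerate}
In particular, some $K$-sequence with symbol $f$ acquires the symbol $h$ under a perturbation of trace norm $o(n)$ if and only if $\gamma_K(f,h)=0$.
\end{theorem}

The known eigenvalue estimates for a perturbed Hermitian matrix, due to Kahan \cite{Ka} in the Frobenius norm and to Gil' \cite{Gi} and Hansmann \cite{Ha} in the Schatten norms with $p>1$, compare the real and imaginary parts of a Schur form. Conjecture \ref{conj} alone can be reached in the same way, through the classical weak type version of Matsaev's theorem (see \cite{GK}). That method is tied to the real line. We replace it with a trace inequality for Lipschitz subharmonic functions, proved in Section \ref{sec:trace} from the non-doubling $T(1)$ theorem and a matrix-valued obstacle problem. The scalar form of this problem is the partial balayage of Gustafsson and Sakai \cite{GuS}, and the idea of using an obstacle problem in place of a Calder\'on--Zygmund decomposition is due to Ouyang, Spector and Stockdale \cite{OSS}. Theorems \ref{cost} and \ref{main} are proved in Sections \ref{sec:cost} and \ref{sec:stable}. Section \ref{sec:ex} contains the geometric consequences and an application to Toeplitz matrices.

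\section{Prerequisites}

The singular values of $M$ are denoted by $\sigma_1(M)\ge\dots\ge\sigma_n(M)$, and $M\ge0$ means that $M$ is positive semidefinite. The letter $C$ stands for absolute constants that may change from line to line. $B(z,r)$ is the open disc of centre $z$ and radius $r$. Integrals with no measure indicated are taken with respect to area, and an integrable function is identified with the measure having it as density.

\subsection{Symbols}

Let $\mu_A=\frac1n\sum_i\delta_{\lambda_i(A)}$, and let $\mu_f$ be the image of Lebesgue measure on $[0,1]$ under $f$. The relation $\serie A\sim_\lambda f$ says that $\mu_{A_n}\to\mu_f$ vaguely. These are probability measures, so the convergence then holds against all bounded continuous functions. Every Borel probability measure on a closed set $K$ equals $\mu_f$ for some $f:[0,1]\to K$, and every such $f$ is a symbol of a sequence of diagonal matrices with diagonal entries in $K$.

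\subsection{Subharmonic Functions}

The potential of a compactly supported measure $m$ is $U^m(z)=\int\log|z-\zeta|\,dm(\zeta)$, and $\Delta U^m=2\pi m$. Besides the elementary properties of subharmonic functions, we need four classical results. The first is the circle criterion for non-thinness.

\begin{lemma}\cite[Section 5.4]{R}\label{thin}
Suppose that an open set $O$ meets every circle centred at a point $\zeta\notin O$. Then $v(\zeta)=\limsup_{O\ni z\to\zeta}v(z)$ for every $v$ subharmonic near $\zeta$.
\end{lemma}

\begin{lemma}\cite[Sections 3.6, 4.2, 4.3]{R}\label{harm}
Let $\Omega\subsetneq\CC$ be a domain and $z_0\in\Omega$. There is a probability measure $\omega$ on $\partial\Omega\subseteq\CC$ such that $\vp(z_0)\le\int\vp\,d\omega$ whenever $\vp$ is bounded and continuous on $\overline\Omega$ and subharmonic in $\Omega$.
\end{lemma}

If $\partial\Omega$ is not polar, $\omega$ is the harmonic measure and the inequality comes from the extended maximum principle. If $\partial\Omega$ is polar, all such $\vp$ are constant and any $\omega$ will do. The third result is the Carleman--Tsuji growth estimate.

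\begin{lemma}\cite[Chapter III]{Ts}\label{carl}
Let $v\ge0$, $v\not\equiv0$, be continuous and subharmonic on $\CC$, with a zero on every sufficiently large circle $|z|=r$. Let $\theta(r)$ be the angular measure of the part of this circle where $v>0$. Then, for some $r_0$ and for $\rho\to\infty$,
\[
\pi\int_{r_0}^\rho\frac{dr}{r\theta(r)}\le\log\max_{|z|=2\rho}v(z)+O(1).
\]
\end{lemma}

The fourth is the disc formula of Poletsky and of Bu and Schachermayer. We write $\av q$ for the mean of a function $q$ over $[0,2\pi)$. Inside these brackets a polynomial $p$ is read as $\theta\mapsto p(e^{\ii\theta})$.

\begin{theorem}\cite{BuS,P}\label{pol}
If $H:\CC\to\RR$ is continuous and bounded below, then
\[
\Psi(z)=\inf\{\av{H(p)}:p\text{ a complex polynomial},\ p(0)=z\}
\]
is subharmonic on $\CC$.
\end{theorem}

\subsection{Cauchy Transform}

For a compactly supported scalar or matrix measure $m$, let
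\[
\Ca m(z)=\int\frac{dm(\zeta)}{z-\zeta}.
\]
With the Wirtinger derivatives $\partial,\bar\partial$ we have $\Delta=4\bar\partial\partial$ and $2\partial U^m=\Ca m$. If $v$ is integrable with compact support and $\bar\partial v$ is a measure, then $\Ca(\bar\partial v)=\pi v$ almost everywhere. We also use the bound
\begin{equation}\label{area}
\int_{B(0,\rho)}\frac{1}{|z-\cdot|}\le2\pi\rho\qquad\forall z\in\CC.
\end{equation}
The next statement is a special case of the non-doubling $T(1)$ theorem of Nazarov, Treil and Volberg and of Tolsa. Its weak boundedness hypothesis is automatic here, because the kernel is antisymmetric.

\begin{theorem}\cite{NTV,To}\label{T1}
There is an absolute constant $\kappa$ with the following property. Let $m$ be a finite positive measure on $\CC$ such that
\[
m(B(z,r))\le r,\qquad\Bigl|\int_{|z-\zeta|>r}\frac{dm(\zeta)}{z-\zeta}\Bigr|\le1\qquad\forall z\in\CC,\ r>0.
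\]
Then the operators $g\mapsto\int_{|z-\zeta|>r}\frac{g(\zeta)}{z-\zeta}\,dm(\zeta)$, $r>0$, have norm at most $\kappa$ on $L^2(m)$.
\end{theorem}

We call $w$ an \textit{admissible weight} if $w\in C_c^\infty(\CC)$, $w\ge0$ and $|\Ca w|\le1$ on $\CC$.

\begin{corollary}\label{L2}
If $w$ is admissible and $g:\CC\to\CC^{n\times n}$ is bounded and measurable, then
\[
\int\|\Ca(wg)\|_2^2\,w\le\kappa^2\int\|g\|_2^2\,w.
\]
\end{corollary}
\begin{proof}
The contour integral of $\Ca w$ along $\partial B(z,r)$ equals $2\pi\ii\int_{B(z,r)}w$. The mean of $\Ca w$ over the same circle equals the integral of $w(\zeta)/(z-\zeta)$ over $|z-\zeta|>r$. Hence $m=w$ satisfies the hypotheses of Theorem \ref{T1}. Apply that theorem to each entry of $g$ and let $r\to0$.
\end{proof}

\section{A Trace Inequality}\label{sec:trace}

This section is devoted to the following estimate, whose constant does not depend on $n$.

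\begin{theorem}\label{trace}
There is an absolute constant $C_0$ such that, for every normal $X\in\CC^{n\times n}$, every $Y\in\CC^{n\times n}$ and every $L$-Lipschitz subharmonic function $\vp$ on $\CC$,
\[
\sum_{i=1}^n\vp(\lambda_i(X+Y))\le\sum_{i=1}^n\vp(\lambda_i(X))+C_0L\|Y\|_1.
\]
\end{theorem}

\subsection{Small Norm and Small Rank}

We first split a matrix Cauchy transform into a part of small norm and a part of small rank. The splitting comes from an obstacle problem in the cone of positive semidefinite matrices.

\begin{lemma}\label{obst}
Let $D=B(0,\rho)$, and let $w:D\to[0,\infty)$ and $s:D\to\CC^{n\times n}$ be bounded and measurable, with $s\ge0$. There exist Hermitian matrix functions $u\in C^1(\overline D)\cap W^{2,4}(D)$ and $g\in L^\infty(D)$ such that $u=0$ on $\partial D$, $u\ge0$ on $D$, and almost everywhere
\[
0\le g\le I,\qquad\Delta u=wg-s,\qquad gu=u.
\]
\end{lemma}
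\begin{proof}
Let $\beta_\ve(t)=\min\{\max\{t,0\}/\ve,1\}$ act on Hermitian matrices by functional calculus. To each continuous Hermitian function $v$ on $\overline D$, associate the solution of $\Delta u=w\beta_\ve(v)-s$ that vanishes on $\partial D$. This map is continuous in the uniform norm. By elliptic regularity its range lies in a bounded subset of $W^{2,4}(D)$ independent of $\ve$, and $W^{2,4}(D)$ embeds compactly in $C^1(\overline D)$. Schauder's theorem gives a fixed point $u_\ve$.

We claim that $u_\ve\ge0$. Otherwise $u_\ve$ has an eigenvalue $-c<0$ at some point. Choose $\eta>0$ with $\eta\rho^2<c$, and let $(z_0,e)$ minimize $e^*u_\ve(z)e-\eta|z|^2$ over $z\in\overline D$ and unit vectors $e$. The minimum is less than $-\eta\rho^2$. Hence $z_0\in D$, and $e$ is an eigenvector of $u_\ve(z_0)$ with a negative eigenvalue, so $\beta_\ve(u_\ve(z_0))e=0$. By continuity of $\beta_\ve(u_\ve)$, near $z_0$ we have
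\[
\Delta\bigl(e^*u_\ve e-\eta|z|^2\bigr)\le w\,e^*\beta_\ve(u_\ve)e-4\eta\le-2\eta .
\]
This contradicts the minimum principle and proves the claim.

Since $u_\ve\ge0$, we have $\|(I-\beta_\ve(u_\ve))u_\ve\|\le\ve$. Along a sequence $\ve\to0$, the functions $u_\ve$ converge in $C^1(\overline D)$ and weakly in $W^{2,4}(D)$ to some $u$, and $\beta_\ve(u_\ve)$ converges weak$^*$ in $L^\infty(D)$ to some $g$. All the required relations pass to the limit.
\end{proof}

\begin{lemma}\label{split}
Let $w$ be admissible, let $s:\CC\to\CC^{n\times n}$ be bounded and measurable with compact support, and put $a=\int\|s\|_1$. For every $t>0$ we can write $\Ca s=G_t+R_t$ almost everywhere on $\supp w$, where
\[
\int\|G_t\|_2^2\,w\le Cta,\qquad\int\rk(R_t)\,w\le\frac{Ca}t,\qquad\Bigl|\int\tr(G_t)\,w\Bigr|\le Ca.
\]
\end{lemma}
\begin{proof}
Replacing $s$ with $s/t$ reduces the statement to $t=1$. By treating separately the positive and negative parts of $(s+s^*)/2$ and $(s-s^*)/(2\ii)$, we may assume that $s\ge0$ and $a=\int\tr s>0$.

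Take a large disc $D=B(0,\rho)$ containing the supports of $s$ and $w$. Let $u,g$ be given by Lemma \ref{obst}, and extend $u$ by zero. By Green's formula,
\begin{equation}\label{green}
\Delta u=wg-s+\tau
\end{equation}
as distributions on $\CC$, where $\tau$ is arc length on $\partial D$ multiplied by the inward normal derivative of $u$. We have $\tau\ge0$, because $u\ge0$ in $D$ and $u=0$ on $\partial D$. Testing \eqref{green} against the constant $1$ and taking traces gives
\begin{equation}\label{mass}
\int\tr(g)\,w+\tr\tau(\partial D)=a.
\end{equation}
The Cauchy transform of \eqref{green} reads $\Ca s=G+R$, with
\[
G=\Ca(wg)+\Ca\tau,\qquad R=-4\pi\,\partial u.
\]

Fix $z\in D$ and let $P$ be the orthogonal projection onto $\ker u(z)$. For every $e$ in this kernel, the nonnegative $C^1$ function $e^*ue$ vanishes at $z$, and so does its gradient. By polarization $PR(z)P=0$, whence $R(z)=(I-P)R(z)+PR(z)(I-P)$ has rank at most $2\rk u(z)$. Moreover $\rk u\le\tr g$ almost everywhere, since $g\ge0$ acts as the identity on the range of $u$. Thus $\int\rk(R)\,w\le2a$ by \eqref{mass}.

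Next, $\|g\|_2^2\le\tr g$, so Corollary \ref{L2} and \eqref{mass} give $\int\|\Ca(wg)\|_2^2\,w\le\kappa^2a$. By Fubini's theorem,
\[
\Bigl|\int\tr(\Ca(wg))\,w\Bigr|=\Bigl|\int\tr(g)\,(\Ca w)\,w\Bigr|\le a.
\]
Finally, on $\supp w$ we have $\|\Ca\tau\|_2\le\|\Ca\tau\|_1\le a/\dist(\supp w,\partial D)$. If $\rho$ is large enough, both $\int\|\Ca\tau\|_2^2\,w$ and $\int\|\Ca\tau\|_1\,w$ are therefore at most $a$. The two estimates on $G$ follow.
\end{proof}

\subsection{Determinants}

\begin{lemma}\label{det}
For all $G,R\in\CC^{n\times n}$,
\[
\log|\det(I+G+R)|\le\Re\tr G+\frac12\|G\|_2^2+\sum_{i=1}^n\log(1+2\sigma_i(R)).
\]
\end{lemma}
\begin{proof}
Let $M$ be obtained from $((I+G)^*(I+G))^{1/2}$ by raising to $1/2$ all the eigenvalues smaller than $1/2$. Then $\|(I+G)M^{-1}\|\le1$ and $\|M^{-1}\|\le2$, so
\[
\sigma_i\bigl((I+G+R)M^{-1}\bigr)\le1+2\sigma_i(R)\qquad\forall i.
\]
Since $\log\max\{x,1/2\}\le(x^2-1)/2$ for all $x\ge0$, we also have
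\[
\log\det M\le\tfrac12\bigl(\|I+G\|_2^2-n\bigr)=\Re\tr G+\tfrac12\|G\|_2^2 .
\]
The two bounds together give the result.
\end{proof}

\begin{lemma}\label{logdet}
If $w$ is admissible, $X$ is normal and $Y$ is arbitrary, then
\[
\int\log\left|\frac{\det(X+Y-zI)}{\det(X-zI)}\right|w(z)\le C\|Y\|_1.
\]
\end{lemma}
\begin{proof}
The singular value decomposition gives $Y=VW^*$ with $\|V\|_2^2=\|W\|_2^2=\|Y\|_1$. Let $X=\sum_jx_jE_j$ be the spectral decomposition of $X$, and put $M_j=-W^*E_jV$. The quotient of the two determinants is
\[
\det\bigl(I+W^*(X-zI)^{-1}V\bigr)=\det(I+T(z)),\qquad T(z)=\sum_j\frac{M_j}{z-x_j}.
\]
The $E_j$ are mutually orthogonal projections, so
\[
\sum_j\|M_j\|_1\le\sum_j\|E_jW\|_2\|E_jV\|_2\le\|W\|_2\|V\|_2=\|Y\|_1=:a.
\]
Fix $r>0$. Let $s=\sum_j(\pi r^2)^{-1}M_j\mathbf 1_{B(x_j,r)}$ and $O_r=\bigcup_jB(x_j,r)$. Then $\int\|s\|_1\le a$, and $\Ca s=T$ outside $O_r$ by the mean value property. Let $G_t,R_t$ be given by Lemma \ref{split}.

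Denote by $N(M,t)$ the number of singular values of $M$ larger than $t$. We have
\[
N(M+M',t+t')\le N(M,t)+N(M',t'),\qquad N(M,0)=\rk M,\qquad N(M,t)\le\|M\|_2^2/t^2 .
\]
Consequently, for every $t>0$,
\[
\int N(\Ca s,t)\,w\le\int\bigl(t^{-2}\|G_t\|_2^2+\rk R_t\bigr)\,w\le\frac{Ca}t.
\]
We use $N(R_1,t)\le N(\Ca s,t/2)+N(G_1,t/2)$ for $t\ge1$ and $N(R_1,t)\le\rk R_1$ for $t<1$. This gives $\int N(R_1,t)\,w\le Ca\min\{1,1/t\}$, and therefore
\[
\int\sum_i\log(1+2\sigma_i(R_1))\,w=\int_0^\infty\frac2{1+2t}\Bigl(\int N(R_1,t)\,w\Bigr)dt\le Ca.
\]
Now apply Lemma \ref{det} to $G_1,R_1$ and integrate outside $O_r$. The last two terms in that lemma are nonnegative, so their integrals can be extended to the whole plane. For the first term we use the third estimate of Lemma \ref{split}. Since $|\tr G_1|\le\sqrt n\|G_1\|_2$, we obtain
\[
\int_{\CC\setminus O_r}\log|\det(I+T)|\,w\le Ca+\int_{O_r}|\tr G_1|\,w\le Ca+\Bigl(Cna\int_{O_r}w\Bigr)^{1/2}.
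\]
The function $\log|\det(I+T)|$ is locally integrable and does not depend on $r$. Letting $r\to0$ ends the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{trace}]
We may assume that $L=1$ and, by mollification, that $\vp$ is smooth. For large $\rho$, choose $\chi\in C_c^\infty(B(0,2\rho))$ with $0\le\chi\le1$, $\chi=1$ on $B(0,\rho)$ and $|\nabla\chi|\le2/\rho$. Put $w=\chi\Delta\vp/(2\pi)\ge0$. From $\bar\partial(2\chi\,\partial\vp)=\pi w+2\,\partial\vp\,\bar\partial\chi$ we get
\[
\Ca w=2\chi\,\partial\vp-\frac1\pi\,\Ca(2\,\partial\vp\,\bar\partial\chi).
\]
Here $|2\partial\vp|\le1$ and $|\bar\partial\chi|\le1/\rho$, so $|\Ca w|\le5$ by \eqref{area}. Thus $w/5$ is admissible, and Lemma \ref{logdet} yields
\[
\sum_iU^w(\lambda_i(X+Y))-\sum_iU^w(\lambda_i(X))\le C\|Y\|_1.
\]
The function $H=\vp-U^w$ is harmonic in $B(0,\rho)$ and $|\nabla H|\le6$. Its second derivatives are then $O(1/\rho)$ in $B(0,\rho/2)$. On the fixed finite set formed by the eigenvalues of $X$ and $X+Y$, it follows that $H(z)=H(0)+\Re(\alpha z)+O(1/\rho)$ with $|\alpha|\le6$. Hence
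\[
\sum_iH(\lambda_i(X+Y))-\sum_iH(\lambda_i(X))=\Re(\alpha\tr Y)+O(1/\rho)\le6\|Y\|_1+O(1/\rho).
\]
Add the two estimates and let $\rho\to\infty$.
\end{proof}

\section{The Cost of Changing Symbol}\label{sec:cost}

The lower bound in Theorem \ref{cost} follows from the trace inequality. For the upper bound we start from the example in \cite[Section 3.1]{B}, which compares a Jordan block with the cyclic shift. We apply polynomials to it, and show by duality that direct sums of the resulting matrices suffice.

\begin{lemma}\label{block}
Let $p$ be a polynomial and let $q:[0,2\pi)\to K$ be a step function. There are matrices $A_n$ whose eigenvalues all equal $p(0)$ and a $K$-sequence $\serie X\sim_\lambda q$ such that
\[
\limsup_{n\to\infty}\frac1n\|A_n-X_n\|_1\le\av{|p-q|}.
\]
\end{lemma}
\begin{proof}
Let $J_n$ be the nilpotent Jordan block and $Z_n=J_n+e_ne_1^T$. Then $Z_n=Q_n\diag(e^{\ii\theta_j})Q_n^*$, with $Q_n$ unitary and $\theta_j=2\pi j/n$ for $0\le j<n$. Set
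\[
A_n=p(J_n),\qquad X_n=Q_n\diag(q(\theta_j))Q_n^*.
\]
Both $J_n$ and $Z_n$ are contractions, so a telescopic sum gives $\|J_n^k-Z_n^k\|_1\le k$. Hence $\|A_n-p(Z_n)\|_1$ is bounded in $n$. On the other hand, $\frac1n\|p(Z_n)-X_n\|_1$ is a Riemann sum for $\av{|p-q|}$. Likewise $\int F\,d\mu_{X_n}$ is a Riemann sum for $\av{F(q)}$, for every $F\in C_c(\CC)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cost}]
$1.)$ Let $\vp\in\mathscr S_K$. It is bounded and continuous on $K$, so $\int\vp\,d\mu_{X_n}\to\int\vp\,d\mu_f$. It is continuous and bounded below on $\CC$, so $\liminf_n\int\vp\,d\mu_{X_n+Y_n}\ge\int\vp\,d\mu_h$. Theorem \ref{trace} now gives
\[
\int\vp\,d\mu_h-\int\vp\,d\mu_f\le C_0\liminf_{n\to\infty}\frac{\|Y_n\|_1}n,
\]
and we take the supremum over $\vp$.

\medskip\noindent
$2.)$ Write $\gamma=\gamma_K(f,h)$. If $\gamma=\infty$, we can take $X_n$ and $X_n+Y_n$ diagonal, so suppose that $\gamma<\infty$. Let $F_1,F_2,\dots$ be uniformly dense among the real functions in $C_c(\CC)$, and fix $k$. Consider in $\RR^{2k+1}$ all the vectors
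\[
v(p,q,t)=\Bigl(\bigl(F_j(p(0))\bigr)_{j\le k},\ \bigl(\av{F_j(q)}\bigr)_{j\le k},\ t+\av{|p-q|}\Bigr),
\]
where $p,q$ are as in Lemma \ref{block} and $t\ge0$. We claim that their closed convex hull contains
\[
v_*=\Bigl(\Bigl(\int F_j\,d\mu_h\Bigr)_{j\le k},\ \Bigl(\int F_j\,d\mu_f\Bigr)_{j\le k},\ \gamma\Bigr).
\]
If it does not, a separating hyperplane provides real functions $\alpha,\beta\in C_c(\CC)$ and real numbers $L,c$ such that, for all $p,q,t$,
\begin{equation}\label{sep}
\alpha(p(0))+\av{\beta(q)+L|p-q|}+Lt\ \ge\ c\ >\ \int\alpha\,d\mu_h+\int\beta\,d\mu_f+L\gamma .
\end{equation}
Letting $t\to\infty$ shows that $L\ge0$. The function
\[
H(z)=\inf_{\zeta\in K}\bigl(\beta(\zeta)+L|z-\zeta|\bigr)
\]
is $L$-Lipschitz and bounded below, and $H\le\beta$ on $K$. Since $p$ is uniformly continuous on the unit circle, the infimum of $\av{\beta(q)+L|p-q|}$ over the step functions $q$ is $\av{H(p)}$. Thus the subharmonic function $\Psi$ of Theorem \ref{pol} satisfies $\alpha+\Psi\ge c$ on $\CC$.

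Clearly $\inf H\le\Psi$, and constant polynomials give $\Psi\le H$. Adding constants to the polynomials shows that $\Psi$ is $L$-Lipschitz. So either $L=0$ and $\Psi$ is constant, or $\Psi/L\in\mathscr S_K$. In both cases
\[
c-\int\alpha\,d\mu_h\le\int\Psi\,d\mu_h\le\int\Psi\,d\mu_f+L\gamma\le\int\beta\,d\mu_f+L\gamma .
\]
This contradicts \eqref{sep} and proves the claim.

Choose a finite convex combination $\sum_lc_lv(p_l,q_l,t_l)$, with $c_l>0$, that is within $1/k$ of $v_*$ in each coordinate. Take the direct sums of the matrices given by Lemma \ref{block} for the pairs $(p_l,q_l)$, with sizes $c_ln+O(1)$ adding up to $n$. We obtain matrices $A_{n,k}$, and normal matrices $X_{n,k}$ with eigenvalues in $K$, such that for all $j\le k$ and all $n$ beyond some $n_k$,
\[
\Bigl|\int F_j\,d(\mu_{A_{n,k}}-\mu_h)\Bigr|\le\frac2k,\qquad\Bigl|\int F_j\,d(\mu_{X_{n,k}}-\mu_f)\Bigr|\le\frac2k,\qquad\frac{\|A_{n,k}-X_{n,k}\|_1}n\le\gamma+\frac2k.
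\]
We may assume that $n_k$ is strictly increasing. It remains to set $X_n=X_{n,k}$ and $Y_n=A_{n,k}-X_{n,k}$ for $n_k<n\le n_{k+1}$, the first $n_1$ terms being irrelevant.
\end{proof}

\section{Stable Sets}\label{sec:stable}

The function in condition (ii) can always be regularized.

\begin{lemma}\label{reg}
If $\vp\le d_K$ is subharmonic on $\CC$, there is a $1$-Lipschitz subharmonic function $\vp_0$ with $\max\{\vp,0\}\le\vp_0\le d_K$. If moreover $\vp$ is positive somewhere in a component $\Omega$ of $\CC\setminus K$, then $\Omega$ is unbounded.
\end{lemma}
\begin{proof}
Let $\vp_+=\max\{\vp,0\}$ and
\[
\vp_0(z)=\sup_{\zeta\in\CC}\bigl(\vp_+(\zeta)-|z-\zeta|\bigr)=\sup_{\xi\in\CC}\bigl(\vp_+(z+\xi)-|\xi|\bigr).
\]
The first formula shows that $\vp_+\le\vp_0\le d_K$ and that $\vp_0$ is $1$-Lipschitz. The second gives the sub-mean inequality. The last assertion follows from the maximum principle, since $\vp_0=0$ on $\partial\Omega\subseteq K$.
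\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\textit{Necessity.} If (i) fails, then $K$ contains a circle, with some centre $z_0$. Let $\mu_f$ be the uniform distribution on the circle and let $h\equiv z_0$. The sub-mean inequality gives $\gamma_K(f,h)=0$.

Suppose instead that (ii) fails for a component $\Omega$. Every $\vp\in\mathscr S_K$ satisfies $\vp-\sup_K\vp\le d_K$, so $\vp\le\sup_K\vp$ on $\Omega$, and $\vp$ is bounded on $\overline\Omega$. Fix $z_0\in\Omega$, let $\mu_f$ be the measure on $\partial\Omega\subseteq K$ given by Lemma \ref{harm}, and let $h\equiv z_0$. Again $\gamma_K(f,h)=0$.

In both cases $\mu_f\ne\mu_h$, so $K$ is not stable by Theorem \ref{cost}.

\medskip\noindent
\textit{Sufficiency.} Assume (i) and (ii). Let $\serie X$ be a $K$-sequence and suppose that $\ve_n:=\|Y_n\|_1/n\to0$. Write $\mu_n=\mu_{X_n}$ and $\nu_n=\mu_{X_n+Y_n}$. We prove that $\nu_n-\mu_n\to0$ vaguely, which gives both the stability of $K$ and the last assertion of the theorem. Put $u_n=U^{\nu_n}-U^{\mu_n}$. Since $|\det(I+M)|\le\exp\|M\|_1$ and $X_n$ is normal,
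\begin{equation}\label{up}
u_n(z)=\frac1n\log\bigl|\det\bigl(I+Y_n(X_n-zI)^{-1}\bigr)\bigr|\le\frac{\ve_n}{d_K(z)}\qquad\forall z\notin K.
\end{equation}

\noindent
\textit{Step 1. For every component $\Omega$ there is a nonzero $\psi\in C_c^\infty(\Omega)$, $\psi\ge0$, such that $\int u_n\psi\to0$.}

Take $\vp_0$ from (ii) and Lemma \ref{reg}, and a point $z_0\in\Omega$ with $\vp_0(z_0)=3t>0$. Let $\vp$ be the convolution of $\max\{\vp_0-2t,0\}$ with a radial mollifier supported in $B(0,t)$. Then $\vp$ is smooth, nonnegative, Lipschitz and subharmonic. It vanishes where $d_K\le t$, and $\vp(z_0)\ge t$. In particular $\vp$ vanishes on a nonempty open subset of $\Omega$ but not on all of $\Omega$, so it is not harmonic in $\Omega$. We can therefore choose a nonzero $\psi\in C_c^\infty(\Omega)$ with $0\le2\pi\psi\le\Delta\vp$.

The function $\vp-U^\psi$ is subharmonic on $\CC$, and it is $L$-Lipschitz for some $L$ because $\Ca\psi$ is bounded. Theorem \ref{trace} applied to it gives
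\[
\int u_n\psi=\int U^\psi\,d(\nu_n-\mu_n)\ge\int\vp\,d(\nu_n-\mu_n)-C_0L\ve_n\ge-C_0L\ve_n,
\]
where we used that $\vp\ge0$ and $\vp=0$ on $K$. Together with \eqref{up}, this shows that $\int u_n\psi\to0$.

\medskip\noindent
\textit{Step 2. The potentials have limit points, and these vanish outside $K$.}

By \eqref{area}, $\int_{B(0,\rho)}|\nabla u_n|\le4\pi\rho$ for all $n$ and $\rho$. By (i) there is at least one component $\Omega$, so Step 1 and the Poincar\'e inequality show that $u_n$ is bounded in $W^{1,1}$ on every disc. By Rellich's theorem, every subsequence has a further subsequence along which $u_n\to u$ in $L^1_{loc}(\CC)$, while $\mu_n\to\mu$ and $\nu_n\to\nu$ vaguely. The limits satisfy $\Delta u=2\pi(\nu-\mu)$, and $\mu$ is supported in $K$.

On each component $\Omega$ we have $\Delta u\ge0$, so $u$ has a subharmonic representative there. This is nonpositive by \eqref{up}, and it vanishes somewhere because $\int u\psi=0$. By the maximum principle it vanishes identically. Hence $u=0$ almost everywhere on $\CC\setminus K$.

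\medskip\noindent
\textit{Step 3. The limits $\mu$ and $\nu$ coincide.}

Some care is needed, since $K$ may have positive area. On any open disc $D$ we can write $u=v_1-v_2$ almost everywhere, with $v_1,v_2$ subharmonic, $\Delta v_1=2\pi\nu$ and $\Delta v_2=2\pi\mu$. By Step 2 these functions agree almost everywhere on the open set $D\setminus K$, and hence everywhere on it.

Let $\zeta\in K\cap D$ and $r>0$. By (i) the disc $B(\zeta,r)$ meets a component of $\CC\setminus K$. That component is connected, and unbounded by Lemma \ref{reg}, so it meets $\partial B(\zeta,r)$. Lemma \ref{thin} with $O=\CC\setminus K$ now gives $v_1(\zeta)=v_2(\zeta)$. Thus $v_1=v_2$ on $D$, and $\mu=\nu$. Since the initial subsequence was arbitrary, $\nu_n-\mu_n\to0$ vaguely.
\end{proof}

\begin{corollary}
Conjectures 1 and 2 of \cite{B} hold. Namely, if $X_n$ is Hermitian and $\|Y_n\|_1=o(n)$, then $\serie X\sim_\lambda f$ if and only if $\{X_n+Y_n\}_n\sim_\lambda f$.
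\end{corollary}
\begin{proof}
The function $d_\RR(z)=|\Im z|$ is subharmonic and positive in both open half-planes.
\end{proof}

\section{Examples and Counterexamples}\label{sec:ex}

\subsection{Geometric Conditions}

For a nondecreasing function $b:[0,\infty)\to[0,\infty)$, let $\Gamma_b=\{x+\ii y:y>b(|x|)\}$. We call a set \textit{wide} if it contains a rotated and translated copy of some $\Gamma_b$ with
\begin{equation}\label{int}
\int_1^\infty\frac{b(x)}{x^2}\,dx<\infty.
\end{equation}
For example, every set containing an open half-plane is wide.

\begin{corollary}\label{geo}
Let $K\subseteq\CC$ be closed and nonempty.
\begin{enumerate}
\item If $K$ has empty interior and every component of $\CC\setminus K$ is wide, then $K$ is stable.
\item If $K$ is stable, then $\CC\setminus K$ has at most two components, and they are unbounded.
\item If $K$ is compact, it is stable if and only if it has empty interior and connected complement.
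\item If $K=\{x+\ii b(|x|):x\in\RR\}$, with $b\ge0$ continuous and nondecreasing, then $K$ is stable if and only if \eqref{int} holds.
\end{enumerate}
\end{corollary}
\begin{proof}
$1.)$ After a rigid motion, we may suppose that a given component $\Omega$ contains $\Gamma_b$, with $b$ satisfying \eqref{int}. Then $\sum_k2^{-k}b(2^{k+1})<\infty$. For $z=x+\ii y$ with $y\ge0$, define
\[
P(z)=b(1)+2\sum_{k\ge0}b(2^{k+1})\,\Re\frac z{z+\ii2^k}.
\]
For $r>0$ and $y\ge0$, the function $z/(z+\ii r)$ vanishes at $0$ and its derivative has modulus at most $1/r$. Hence the series converges locally uniformly, and $P$ is Lipschitz for $y\ge0$ and harmonic for $y>0$. Moreover
\[
\Re\frac z{z+\ii r}=1-\frac{r(y+r)}{x^2+(y+r)^2}
\]
is nonnegative, and it is at least $1/2$ when $|x|\ge r$. It follows that $P(z)\ge b(|x|)$. By dominated convergence, $P(\ii y)=o(y)$ as $y\to\infty$.

Let $\vp=\max\{y-P,0\}$ for $y\ge0$ and $\vp=0$ for $y<0$. This function is Lipschitz and subharmonic. It vanishes outside $\Gamma_b$, hence on $K$, and it is positive at $\ii y$ for large $y$. Divided by its Lipschitz constant, it satisfies condition (ii) for $\Omega$.

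\medskip\noindent
$2.)$ The components are unbounded by Lemma \ref{reg}. For a component $\Omega$, let $v_\Omega$ equal the corresponding function $\vp_0$ on $\Omega$, and $0$ elsewhere. It is continuous, nonnegative, subharmonic, not identically zero, and $O(|z|)$ at infinity. By the maximum principle, it is positive somewhere on every large circle $|z|=r$.

If there were three components, Lemma \ref{carl} would apply to the three functions $v_\Omega$. Their angular measures satisfy $\theta_1+\theta_2+\theta_3\le2\pi$, so $\sum_j\pi/\theta_j\ge9/2$. Adding the three estimates gives $\frac92\log\rho\le3\log\rho+O(1)$, which is impossible.

\medskip\noindent
$3.)$ The complement of a compact set has exactly one unbounded component, and that component is wide. The assertion follows from 1., 2. and condition (i).

\medskip\noindent
$4.)$ The graph $K$ has empty interior. Its complement has two components: one is $\Gamma_b$ and the other contains the open lower half-plane. So \eqref{int} implies stability by 1.

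Conversely, let $K$ be stable, and take $v_\Omega$ as above with $\Omega=\Gamma_b$. Put $\alpha(r)=\min\{1,b(r/2)/r\}$. If $x+\ii y=re^{\ii\vartheta}$ with $0\le\vartheta\le\alpha(r)$, then $x\ge r/2$ and $y\le b(r/2)\le b(x)$. By symmetry, $\theta(r)\le\pi-2\alpha(r)$, so $\pi/\theta(r)\ge1+2\alpha(r)/\pi$. Lemma \ref{carl} and the linear growth of $v_\Omega$ give
\[
\int_1^\infty\frac{\alpha(r)}r\,dr<\infty .
\]
If $\alpha(r)=1$, then $\alpha\ge1/2$ on $[r,2r]$, so this cannot happen for arbitrarily large $r$. Thus $\alpha(r)=b(r/2)/r$ for all large $r$, and \eqref{int} follows.
\end{proof}

By the first point, the graph of every bounded continuous function on $\RR$ is stable, however irregular it is. By the second, $\RR\cup\ii\RR$ and the union of two distinct parallel lines are not stable. In particular, Conjecture \ref{conj} becomes false if $X_n$ is allowed to be the direct sum of a Hermitian and a skew-Hermitian matrix.

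\subsection{Toeplitz Sequences}

For $f\in L^1([0,2\pi))$, let $T_n(f)=[f_{j-k}]_{j,k=1}^n$ be the Toeplitz matrix of its Fourier coefficients. Tilli \cite{Ti} proved that $\{T_n(f)\}_n\sim_\lambda f$ if $f$ is bounded and its essential range has empty interior and connected complement. In view of Corollary \ref{geo}, his theorem is the compact case of the next statement.

\begin{corollary}
If $f\in L^1([0,2\pi))$ takes its values in a stable set $K$, then $\{T_n(f)\}_n\sim_\lambda f$.
\end{corollary}
\begin{proof}
With $e(\theta)=(e^{-\ii j\theta})_{j=1}^n$ we have $T_n(g)=\av{g\,ee^*}$, so $\|T_n(g)\|_1\le n\av{|g|}$ for every $g\in L^1$. Given $k$, choose a trigonometric polynomial $p$ and a step function $q_k$ with values in $K$ such that $\av{|f-p|}\le1/k$ and $\av{|f-q_k|}\le1/k$. To obtain $q_k$, approximate $f$ by any step function and move each value to a nearest point of $K$, which at most doubles the error.

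Let $X_{n,k}=Q_n\diag(q_k(\theta_j))Q_n^*$, where $\theta_j=2\pi j/n$ for $0\le j<n$ and $Q_n$ is the unitary matrix with columns $e(\theta_j)/\sqrt n$. The circulant matrix $Q_n\diag(p(\theta_j))Q_n^*$ differs from $T_n(p)$ in a bounded number of bounded entries. Therefore
\[
\limsup_{n\to\infty}\frac1n\|T_n(f)-X_{n,k}\|_1\le\av{|f-p|}+\av{|p-q_k|}\le\frac3k,\qquad\{X_{n,k}\}_n\sim_\lambda q_k .
\]
Since $q_k\to f$ in $L^1$, the diagonal argument at the end of Section \ref{sec:cost} gives a $K$-sequence $\serie X\sim_\lambda f$ with $\|T_n(f)-X_n\|_1=o(n)$. The stability of $K$ concludes the proof.
\end{proof}

\begin{thebibliography}{99}
\footnotesize

\bibitem{B} {\sc Barbarino G.} {\em Conjectures on Perturbations of Hermitian Sequences.} arXiv:1808.05555 (2018).

\bibitem{BG} {\sc Barbarino G., Garoni C.} {\em Normal form for GLT sequences, functions of normal GLT sequences, and spectral distribution of perturbed normal matrices.} arXiv:1805.08708.

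\bibitem{BS} {\sc Barbarino G., Serra-Capizzano S.} {\em Non-Hermitian perturbations of Hermitian matrix-sequences and applications to the spectral analysis of the numerical approximation of partial differential equations.} Numer. Linear Algebra Appl. 27 (2020) e2286.

\bibitem{BuS} {\sc Bu S., Schachermayer W.} {\em Approximation of Jensen measures by image measures under holomorphic functions and applications.} Trans. Amer. Math. Soc. 331 (1992) 585--608.

\bibitem{Gi} {\sc Gil' M. I.} {\em Sums of real parts of eigenvalues of perturbed matrices.} J. Math. Inequal. 4 (2010) 517--522.

\bibitem{GK} {\sc Gohberg I. C., Krein M. G.} {\em Theory and Applications of Volterra Operators in Hilbert Space.} American Mathematical Society, Providence (1970).

\bibitem{GS} {\sc Golinskii L., Serra-Capizzano S.} {\em The asymptotic properties of the spectrum of nonsymmetrically perturbed Jacobi matrix sequences.} J. Approx. Theory 144 (2007) 84--102.

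\bibitem{GuS} {\sc Gustafsson B., Sakai M.} {\em Properties of some balayage operators, with applications to quadrature domains and moving boundary problems.} Nonlinear Anal. 22 (1994) 1221--1245.

\bibitem{Ha} {\sc Hansmann M.} {\em Variation of discrete spectra for non-selfadjoint perturbations of selfadjoint operators.} Integral Equations Operator Theory 76 (2013) 163--178.

\bibitem{Ka} {\sc Kahan W.} {\em Spectra of nearly Hermitian matrices.} Proc. Amer. Math. Soc. 48 (1975) 11--17.

\bibitem{NTV} {\sc Nazarov F., Treil S., Volberg A.} {\em The $Tb$-theorem on non-homogeneous spaces.} Acta Math. 190 (2003) 151--239.

\bibitem{OSS} {\sc Ouyang Y., Spector D., Stockdale C. B.} {\em A dimension-free weak-type $(1,1)$ bound for the vector Riesz transform on $\RR^n$.} arXiv:2608.18068 (2026).

\bibitem{P} {\sc Poletsky E. A.} {\em Plurisubharmonic functions as solutions of variational problems.} Proc. Sympos. Pure Math. 52, Part 1 (1991) 163--171.

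\bibitem{R} {\sc Ransford T.} {\em Potential Theory in the Complex Plane.} Cambridge University Press, Cambridge (1995).

\bibitem{Ti} {\sc Tilli P.} {\em Some results on complex Toeplitz eigenvalues.} J. Math. Anal. Appl. 239 (1999) 390--401.

\bibitem{To} {\sc Tolsa X.} {\em Littlewood--Paley theory and the $T(1)$ theorem with non-doubling measures.} Adv. Math. 164 (2001) 57--116.

\bibitem{Ts} {\sc Tsuji M.} {\em Potential Theory in Modern Function Theory.} Maruzen, Tokyo (1959).

\end{thebibliography}
\end{document}
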